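# Strict consistency of the Nash-Sutcliffe loss by a difference of squares

Claude

*Autonomous unpublished manuscript*

**Abstract**: Tyralis and Papacharalampous (2026) showed that the Nash-Sutcliffe loss, $L_{\mathrm{NS}}=1-\mathrm{NSE}$, is strictly consistent for a data-weighted component-wise mean, which is elicitable and identifiable. We prove strict consistency by factoring a difference of two squares and taking one expectation. The argument uses no density, change of measure, derivative, convexity criterion or earlier consistency theorem. It gives the exact expected excess loss whenever the weighted mean is defined. It also shows that finiteness of the expected loss, which is tacit in the original theorem, is necessary and sufficient for strictness. The same factorization yields the Nash-Sutcliffe regression estimator. The underlying algebra is classical, and the contribution is to reduce the theorem to that algebra alone.

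## 1. Introduction

A forecaster who is judged by a loss function does best by reporting the minimizer of its expectation. To interpret an evaluation measure, one therefore needs to know which functional of the distribution this minimizer is (Gneiting 2011). We consider this question for the Nash-Sutcliffe efficiency (NSE; Nash and Sutcliffe 1970).

### 1.1 The Nash-Sutcliffe loss and the Nash-Sutcliffe functional

Fix $d\ge2$, and let $I\subset\mathbb{R}^d$ be the set of vectors whose components are not all equal. Random variables are underlined, and further notation is collected in Appendix A. For a prediction $\boldsymbol{z}\in\mathbb{R}^d$ and an observed series $\boldsymbol{y}\in I$ with sample mean $\mu(\boldsymbol{y})$, the Nash-Sutcliffe loss is

$$L_{\mathrm{NS}}(\boldsymbol{z},\boldsymbol{y}):=w(\boldsymbol{y})\|\boldsymbol{z}-\boldsymbol{y}\|^2,\qquad w(\boldsymbol{y}):=1/\|\boldsymbol{y}-\mu(\boldsymbol{y})\mathbf{1}\|^2\tag{1.1}$$

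The Nash-Sutcliffe functional of a distribution $F$ on $I$ is

$$\boldsymbol{T}(F):=\mathbb{E}_F[w(\underline{\boldsymbol{y}})\underline{\boldsymbol{y}}]\,/\,\mathbb{E}_F[w(\underline{\boldsymbol{y}})]\tag{1.2}$$

### 1.2 A practical example: Two equally likely series

Let $\underline{\boldsymbol{y}}$ equal $(0,2)^{\mathrm T}$ or $(0,4)^{\mathrm T}$ with equal probability. The weights are $1/2$ and $1/8$, so $\boldsymbol{T}(F)=(0,12/5)^{\mathrm T}$. This prediction has expected loss $1/5$, whereas the mean $(0,3)^{\mathrm T}$ has expected loss $5/16$. The gap is $(5/16)(3/5)^2$, the expected weight times the squared distance between the two predictions. Our proof consists of computing this gap in general.

### 1.3 Problem formulation and contributions

The main theorem of Tyralis and Papacharalampous (2026), hereafter TP, states that $L_{\mathrm{NS}}$ is strictly consistent for $\boldsymbol{T}$, and that $\boldsymbol{T}$ is elicitable and identifiable. Our aim is a self-contained proof with as few steps as possible. The contributions are the following:

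(i) In Sections 4.1 and 4.2, we obtain strict consistency and identifiability from linearity of expectation.

(ii) In Section 4.3, we determine exactly where strictness holds.

(iii) In Section 5, we recover the estimators of TP from the same factorization.

### 1.4 Manuscript structure

Section 2 reviews earlier work and Section 3 fixes the definitions. Sections 4 and 5 state the results, Section 6 compares the available proofs and Section 7 concludes. Appendices A and B contain the notation and the proofs.

## 2. Literature review

Section 2.1 covers general results on consistent loss functions, and Section 2.2 covers work on the NSE.

### 2.1 Machine and statistical learning literature

That the mean minimizes expected squared error is the classical bias-variance decomposition. Savage (1971) and Banerjee et al. (2005) treat its extension to Bregman losses. Park and Stefanski (1998) find a weighted mean as the optimal prediction under squared percentage error. Gneiting (2011, Theorems 2.7 and 3.2) treats general observation-dependent weights and ratios of expectations. Vector-valued ratios are studied by Frongillo and Kash (2015) and Fissler and Ziegel (2016). Pohle et al. (2026) examine the incentives created by averaged relative scores, as well as their infinite expectations.

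The closest argument to ours is that of Brehmer (2017, Example 1.8 and Theorem 1.9). He computes expected loss differences directly, for the mean and for ratios of expectations, and he avoids second moments by modifying the loss. Subtracting a reference loss before integrating is also a standard device in $M$-estimation (Huber 1967). We use both the direct computation and this device.

### 2.2 Geosciences and environmental sciences literature

The NSE is used to compare hydrologic models over many catchments (Perrin et al. 2001) and, with a stabilized denominator, to train them (Kratzert et al. 2019). The interpretation of $1-\mathrm{NSE}$ as a loss for a random vector, the functional (1.2) and its identification function are due to TP. They prove strict consistency twice, once through Gneiting's weighting theorem and once through the gradient and Hessian of the expected loss.

## 3. Theoretical background

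Only definitions are needed.

### 3.1 Strictly consistent loss functions and strict identification functions

Let $\mathcal{F}$ be a class of distributions on $I$ on which $\boldsymbol{T}$ is defined. A loss function is a measurable map $L:\mathbb{R}^d\times I\to[0,\infty)$.

**Definition 1** (Gneiting 2011): $L$ is $\mathcal{F}$-consistent for $\boldsymbol{T}$ if

$$\mathbb{E}_F[L(\boldsymbol{T}(F),\underline{\boldsymbol{y}})]\le\mathbb{E}_F[L(\boldsymbol{z},\underline{\boldsymbol{y}})]\quad\forall F\in\mathcal{F},\ \boldsymbol{z}\in\mathbb{R}^d\tag{3.1}$$

The consistency is strict if the inequality is strict whenever $\boldsymbol{z}\ne\boldsymbol{T}(F)$. If some loss is strictly $\mathcal{F}$-consistent for $\boldsymbol{T}$, then $\boldsymbol{T}$ is called elicitable relative to $\mathcal{F}$.■

**Definition 2** (Fissler and Ziegel 2016): A map $V:\mathbb{R}^d\times I\to\mathbb{R}^d$ is a strict $\mathcal{F}$-identification function for $\boldsymbol{T}$ if, for each $F\in\mathcal{F}$, the expectation $\mathbb{E}_F[V(\boldsymbol{z},\underline{\boldsymbol{y}})]$ exists for all $\boldsymbol{z}$ and vanishes exactly at $\boldsymbol{z}=\boldsymbol{T}(F)$. In that case $\boldsymbol{T}$ is called identifiable.■

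### 3.2 Distribution families

The two expectations in eq. (1.2) are finite exactly on the class

$$\mathcal{G}:=\{F\text{ on }I:\ \mathbb{E}_F[w(\underline{\boldsymbol{y}})]<\infty,\ \mathbb{E}_F[w(\underline{\boldsymbol{y}})\|\underline{\boldsymbol{y}}\|]<\infty\}\tag{3.2}$$

The denominator is positive because $w>0$.

TP use the class $\mathcal{F}_d^{(w)}$ of distributions with a finite mean and a density $f$, such that $wf$ is integrable and its normalization has a finite mean. The last two requirements are those of eq. (3.2), so $\mathcal{F}_d^{(w)}\subseteq\mathcal{G}$.

## 4. The Nash-Sutcliffe loss function

We treat strict consistency first, then identifiability, and finally the role of finite expected losses.

### 4.1 Strict consistency of the Nash-Sutcliffe loss function

Although each loss is quadratic in the error, the difference of two losses is $w(\boldsymbol{y})$ times an affine function of $\boldsymbol{y}$. Its expectation is therefore determined by the two expectations in eq. (1.2). Proof B.1 evaluates it.

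**Theorem 1**: Let $F\in\mathcal{G}$ and $\boldsymbol{t}=\boldsymbol{T}(F)$. For every $\boldsymbol{z}\in\mathbb{R}^d$, the loss difference below is integrable and

$$\mathbb{E}_F[L_{\mathrm{NS}}(\boldsymbol{z},\underline{\boldsymbol{y}})-L_{\mathrm{NS}}(\boldsymbol{t},\underline{\boldsymbol{y}})]=\mathbb{E}_F[w(\underline{\boldsymbol{y}})]\,\|\boldsymbol{z}-\boldsymbol{t}\|^2\tag{4.1}$$

Hence $L_{\mathrm{NS}}$ is $\mathcal{G}$-consistent for $\boldsymbol{T}$, and it is strictly consistent on every subclass of $\mathcal{G}$ on which the expected losses are finite.■

### 4.2 Identifiability of the Nash-Sutcliffe functional

Let $V_{\mathrm{NS}}(\boldsymbol{z},\boldsymbol{y}):=w(\boldsymbol{y})(\boldsymbol{z}-\boldsymbol{y})$. For $F\in\mathcal{G}$, eq. (1.2) gives

$$\mathbb{E}_F[V_{\mathrm{NS}}(\boldsymbol{z},\underline{\boldsymbol{y}})]=\mathbb{E}_F[w(\underline{\boldsymbol{y}})]\,(\boldsymbol{z}-\boldsymbol{T}(F))\tag{4.2}$$

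Thus $V_{\mathrm{NS}}$ is a strict $\mathcal{G}$-identification function for $\boldsymbol{T}$.

### 4.3 Admissible distribution families

The finiteness clause in Theorem 1 costs no generality. TP assume it tacitly when they differentiate the expected loss, and it cannot be dropped. Proof B.2 establishes the following two facts:

(i) $L_{\mathrm{NS}}$ is strictly consistent on a class $\mathcal{F}\subseteq\mathcal{G}$ if and only if its expected losses are finite there, or equivalently

$$\mathbb{E}_F[w(\underline{\boldsymbol{y}})\|\underline{\boldsymbol{y}}\|^2]<\infty\quad\forall F\in\mathcal{F}\tag{4.3}$$

(ii) For every $d\ge2$, some member of $\mathcal{F}_d^{(w)}$ gives every prediction an infinite expected loss.

Gneiting (2011, Section 2.2) notes the same phenomenon for the unweighted squared error. The statement of TP must therefore be read either with finite expected losses or in terms of expected loss differences. Theorem 1 proves it under both readings, the second on all of $\mathcal{G}$.

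Elicitability needs no such qualification. Under eq. (4.3), $L_{\mathrm{NS}}$ itself elicits $\boldsymbol{T}$. Proof B.3 gives a loss of linear growth that elicits $\boldsymbol{T}$ on all of $\mathcal{G}$. Theorem 1 depends on neither Proof B.2 nor Proof B.3.

## 5. Applications

The three results below are due to TP. We derive them from the argument for Theorem 1.

### 5.1 $M$-estimation with the Nash-Sutcliffe loss function

Let $\boldsymbol{y}_1,\dots,\boldsymbol{y}_n\in I$ and $w_j:=w(\boldsymbol{y}_j)$. Applied to the empirical distribution, Theorem 1 shows that the realized loss $(1/n)\sum_jL_{\mathrm{NS}}(\boldsymbol{z},\boldsymbol{y}_j)$ has the unique minimizer

$$\widehat{\boldsymbol{t}}_n=\Big(\sum_{j=1}^nw_j\boldsymbol{y}_j\Big)\Big/\sum_{j=1}^nw_j\tag{5.1}$$

For independent draws from $F\in\mathcal{G}$, the strong law of large numbers, applied to both sums, gives $\widehat{\boldsymbol{t}}_n\to\boldsymbol{T}(F)$ almost surely.

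### 5.2 Extended Nash-Sutcliffe loss function

Proof B.1 does not use the formula for $w$, only that $w$ is positive and measurable. Theorem 1 and eq. (4.2) therefore also hold for the weight $1/(\|\boldsymbol{y}-\mu(\boldsymbol{y})\mathbf{1}\|^2+a)$, $a>0$. In this case $I=\mathbb{R}^d$, and $\boldsymbol{T}$ and $\mathcal{G}$ are defined with the new weight.

### 5.3 Nash-Sutcliffe linear regression

Suppose that each $\boldsymbol{y}_j$ has a predictor vector $\widetilde{\boldsymbol{x}}_j\in\mathbb{R}^{p+1}$, with last component 1 for the intercept, and that these vectors span $\mathbb{R}^{p+1}$. Among $d\times(p+1)$ matrices $\boldsymbol{\theta}$, the unique minimizer of $\sum_jL_{\mathrm{NS}}(\boldsymbol{\theta}\widetilde{\boldsymbol{x}}_j,\boldsymbol{y}_j)$ is (see Proof B.4)

$$\widehat{\boldsymbol{\theta}}=\Big(\sum_{j=1}^nw_j\boldsymbol{y}_j\widetilde{\boldsymbol{x}}_j^{\mathrm T}\Big)\Big(\sum_{j=1}^nw_j\widetilde{\boldsymbol{x}}_j\widetilde{\boldsymbol{x}}_j^{\mathrm T}\Big)^{-1}\tag{5.2}$$

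Storing the observations as columns gives eq. (4.26) of TP, and storing them as rows gives their eq. (5.22).

## 6. Discussion

Table 1 lists the routes to strict consistency known to us and what each requires beyond linearity of expectation.

Table 1. Ingredients of proofs of the strict consistency of $L_{\mathrm{NS}}$.

| Route | Ingredients |
|---|---|
| TP, Proof C.1, first part | Strict consistency of the Euclidean norm loss; Gneiting's weighting theorem; the mean of the reweighted density |
| TP, Proof C.1, second part | Two differentiations under the integral; the Hessian criterion; optimality of a critical point; solution of the gradient equations |
| Specializing Brehmer (2017, Theorem 1.9 and Lemma 1.12) | A loss built from a convex function; the strict gradient inequality; invariance under adding an integrable function of $\boldsymbol{y}$ |
| Weighted bias-variance decomposition | Expansion about $\boldsymbol{T}(F)$ into three terms; vanishing of the cross term |
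| Proof B.1 | Factorization of a difference of squares |

Compared with the first three routes, Proof B.1 removes every auxiliary result. Compared with the bias-variance decomposition, the saving is slight, because the two are arrangements of the same quadratic identity. Brehmer's computation also reduces to this identity when his convex function is $\|\cdot\|^2$. We therefore claim a shorter and more elementary derivation than the existing proofs of the theorem, but no new principle.

## 7. Conclusions

The expected excess Nash-Sutcliffe loss of a prediction is a positive multiple of its squared distance from the Nash-Sutcliffe functional. One factorization proves this wherever the functional is defined. Strict consistency follows exactly when the expected losses are finite.

## Appendix A Vector and matrix notation

Vectors are columns, $^{\mathrm T}$ denotes transposition, $\operatorname{tr}$ is the trace and $\mathbf{1}$ is the vector of ones. We write $\langle\boldsymbol{a},\boldsymbol{b}\rangle=\boldsymbol{a}^{\mathrm T}\boldsymbol{b}$, $\|\boldsymbol{a}\|^2=\langle\boldsymbol{a},\boldsymbol{a}\rangle$ and $\mu(\boldsymbol{y})=\langle\boldsymbol{y},\mathbf{1}\rangle/d$.

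## Appendix B Proofs

**Proof B.1** (Strict consistency, Theorem 1):

Since $\|\boldsymbol{a}\|^2-\|\boldsymbol{b}\|^2=\langle\boldsymbol{a}-\boldsymbol{b},\boldsymbol{a}+\boldsymbol{b}\rangle$,

$$L_{\mathrm{NS}}(\boldsymbol{z},\boldsymbol{y})-L_{\mathrm{NS}}(\boldsymbol{t},\boldsymbol{y})=\langle\boldsymbol{z}-\boldsymbol{t},\ w(\boldsymbol{y})(\boldsymbol{z}+\boldsymbol{t}-2\boldsymbol{y})\rangle\tag{B.1}$$

The second factor is integrable by eq. (3.2), and by eq. (1.2) its expectation is $\mathbb{E}_F[w(\underline{\boldsymbol{y}})](\boldsymbol{z}+\boldsymbol{t}-2\boldsymbol{t})$. This gives eq. (4.1), whose right side is positive unless $\boldsymbol{z}=\boldsymbol{t}$. Adding $\mathbb{E}_F[L_{\mathrm{NS}}(\boldsymbol{t},\underline{\boldsymbol{y}})]\in[0,\infty]$ to both sides gives eq. (3.1), strictly for $\boldsymbol{z}\neq\boldsymbol{t}$ when the added term is finite.■

**Proof B.2** (Necessity of finite expected losses, Section 4.3):

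(i) Let $F\in\mathcal{G}$. By Theorem 1, the losses of any two predictions differ by an integrable function. The expected losses are thus all finite or all infinite, and taking $\boldsymbol{z}=\mathbf{0}$ shows that they are finite exactly when $\mathbb{E}_F[w(\underline{\boldsymbol{y}})\|\underline{\boldsymbol{y}}\|^2]<\infty$. In the finite case Theorem 1 gives strictness. In the infinite case eq. (3.1) is an equality for every $\boldsymbol{z}$.

(ii) Let $\underline{s}$ have density $2s^{-3}$ on $[1,\infty)$, and let $\underline{u}_2,\dots,\underline{u}_d$ be uniform on $[1,2]$, all independent. Set

$$\underline{\boldsymbol{y}}=(\underline{s},\ \underline{s}+\underline{u}_2,\ \dots,\ \underline{s}+\underline{u}_d)^{\mathrm T}\tag{B.2}$$

Its distribution $F$ has a Lebesgue density and a finite mean. The components have a range between 1 and 2, so each lies within 2 of their sample mean and at least one lies at distance $1/2$ or more from it. Hence $1/(4d)\le w(\underline{\boldsymbol{y}})\le4$. The upper bound gives $F\in\mathcal{F}_d^{(w)}$. The lower bound gives $\mathbb{E}_F[w(\underline{\boldsymbol{y}})\|\underline{\boldsymbol{y}}\|^2]\ge\mathbb{E}[\underline{s}^2]/(4d)=\infty$, so all expected losses are infinite by part (i).■

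**Proof B.3** (Elicitability on all of $\mathcal{G}$, Section 4.3):

Write $\boldsymbol{v}'=(\boldsymbol{v}^{\mathrm T},1)^{\mathrm T}$ for $\boldsymbol{v}\in\mathbb{R}^d$. We use the weighted Bregman loss generated by $\|\boldsymbol{v}'\|$, a member of the known family for ratios of expectations (Section 2.1):

$$L(\boldsymbol{z},\boldsymbol{y})=w(\boldsymbol{y})\big(\|\boldsymbol{y}'\|-\langle\boldsymbol{z}',\boldsymbol{y}'\rangle/\|\boldsymbol{z}'\|\big)\tag{B.3}$$

It is nonnegative by the Cauchy-Schwarz inequality. For $F\in\mathcal{G}$ and $\boldsymbol{t}=\boldsymbol{T}(F)$, its expectation is a finite constant minus $\mathbb{E}_F[w(\underline{\boldsymbol{y}})]\langle\boldsymbol{z}',\boldsymbol{t}'\rangle/\|\boldsymbol{z}'\|$. By the same inequality, this is smallest exactly when $\boldsymbol{z}'$ is a positive multiple of $\boldsymbol{t}'$. Both vectors end in 1, so this means $\boldsymbol{z}=\boldsymbol{t}$.■

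**Proof B.4** (Nash-Sutcliffe linear regression, Section 5.3):

The inverse in eq. (5.2) exists, because the spanning assumption gives $\sum_jw_j\langle\boldsymbol{v},\widetilde{\boldsymbol{x}}_j\rangle^2>0$ for $\boldsymbol{v}\ne\mathbf{0}$. Put $\boldsymbol{t}_j=\widehat{\boldsymbol{\theta}}\widetilde{\boldsymbol{x}}_j$ and $\boldsymbol{z}_j=\boldsymbol{\theta}\widetilde{\boldsymbol{x}}_j$. Eq. (5.2) says that $\sum_jw_j(\boldsymbol{t}_j-\boldsymbol{y}_j)\widetilde{\boldsymbol{x}}_j^{\mathrm T}$ is the zero matrix, so

$$\sum_jw_j\langle\boldsymbol{z}_j-\boldsymbol{t}_j,\boldsymbol{t}_j-\boldsymbol{y}_j\rangle=\operatorname{tr}\Big((\boldsymbol{\theta}-\widehat{\boldsymbol{\theta}})^{\mathrm T}\sum_jw_j(\boldsymbol{t}_j-\boldsymbol{y}_j)\widetilde{\boldsymbol{x}}_j^{\mathrm T}\Big)=0\tag{B.4}$$

Eq. (B.1) holds for any pair of predictions. Summing it over $j$ and using eq. (B.4) gives

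$$\sum_j\big(L_{\mathrm{NS}}(\boldsymbol{z}_j,\boldsymbol{y}_j)-L_{\mathrm{NS}}(\boldsymbol{t}_j,\boldsymbol{y}_j)\big)=\sum_jw_j\|(\boldsymbol{\theta}-\widehat{\boldsymbol{\theta}})\widetilde{\boldsymbol{x}}_j\|^2\tag{B.5}$$

Since the $\widetilde{\boldsymbol{x}}_j$ span $\mathbb{R}^{p+1}$, the right side is positive unless $\boldsymbol{\theta}=\widehat{\boldsymbol{\theta}}$.■
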